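# Independent Samples from Gaussian Glauber Dynamics Before the Chain Mixes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Glauber trajectory is usually turned into independent samples by burn-in and thinning, whose guarantees charge one mixing time per sample. We ask what a sample costs when the Gaussian graphical model is unknown but arbitrary post-processing is allowed. The answer is governed by $\mathcal B$, the operator norm of the entrywise square of the normalized covariance. On a known graph with $p$ nodes and degree $d$, a trajectory of length $O(d^3\mathcal B(m+\log(p\mathcal B/\delta)))$ from any start can be converted into $m$ independent samples, up to total variation error $\delta$. An unknown graph can be learned first. For bounded degree and variances and $m\gtrsim\log p$, we prove a matching lower bound around every model. The cost can be far below the relaxation time. For lattice free fields with unknown conductances in dimension $D\ge5$, time $O(m+\log p)$ suffices, although the chain needs time of order $p^{2/D}$ to relax. The main tool is a differential equation that samples from a Gaussian whose precision matrix is observed only with noise.

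## 1 Introduction

Most guarantees for Gaussian graphical models (GGMs) assume independent samples, whereas data often come from local dynamics. Tirukkonda, Rayas and Dasarathy [1] connect the two settings by burn-in and thinning. If the Dobrushin radius is $r<1$, their reduction turns a Glauber trajectory of length

$$T=O\!\left(\frac{m\log(mp/\delta)}{1-r}\right)\tag{1}$$

into $m$ vectors that are jointly $\delta$-close to independent samples. Every guarantee for independent data then transfers to the trajectory.

Thinning returns states that the chain has visited, but a reduction is free to build new vectors. We therefore ask: *how many independent samples does a trajectory of an unknown GGM contain?* Fitting the model and sampling from the fit does not settle this. There are at least $p$ unknown parameters, so a trajectory of length $\operatorname{polylog}p$ is far too short to learn the distribution in total variation.

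**The price of a sample.** Let $\bar\Sigma$ be the covariance, scaled so that all conditional variances equal one. The relaxation time is $t_{\rm rel}=\|\bar\Sigma\|$. We show that the observation time needed per sample is governed instead by

$$\mathcal B=\|\bar\Sigma\circ\bar\Sigma\|,$$

where $\circ$ is the entrywise product (Theorem 3). For bounded variances $\mathcal B=O(t_{\rm rel})$, and $t_{\rm rel}\le1/(1-r)$. On bounded-degree graphs, our result thus makes the logarithm in (1) additive and removes the Dobrushin condition. Moreover, $\mathcal B$ can stay bounded while $t_{\rm rel}$ grows polynomially. The reduction composes two algorithms.

**UUR (Unread-Update Regression).** Some updates are overwritten before any neighbor reads them. Conditionally on the rest of the trajectory, these updates form an ordinary fixed-design regression. We convert them into an observation of the precision matrix with independent Gaussian noise of variance $O(d^2/T)$.

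**NCF (Noise-Cancelling Flow).** Given this observation, we add further random-matrix noise and move a standard Gaussian vector along an explicit differential equation. The effect of the noise on the law of the output cancels exactly, apart from an error caused by a certain matrix losing positive definiteness.

**Positivity below the noise level.** The noise in each entry may greatly exceed the smallest eigenvalue of the precision matrix, so norm perturbation bounds cannot control this error. Our key estimate (Lemma 6) shows that, under the determinant-weighted law that arises, positivity is controlled by $\mathcal B$ alone.

**Lower bounds and examples.** Around any model with bounded variances, every reduction needs $T=\Omega(m\mathcal B)$. Every rule that selects visited states needs $T=\Omega(t_{\rm rel}+m\log p)$ from the zero start. Lattice free fields separate the two costs polynomially.

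## 2 Preliminaries & Problem Statement

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive universal constants, and $\delta\in(0,1/2]$. For Hermitian $A$, let $\det_+A=\det A\cdot\mathbf 1\{A\succ0\}$. This function is log-concave.

### 2.1 Gaussian Graphical Models

Let $G=([p],E)$ have maximum degree at most $d$, where $1\le d\le p$. Write $N(i)$ for the neighborhood of $i$ and $\operatorname{cl}(i)=N(i)\cup\{i\}$. A precision matrix $\Theta\succ0$ is *supported on $G$* if $\Theta_{ij}=0$ for $j\notin\operatorname{cl}(i)$. Set

$$\Sigma=\Theta^{-1},\qquad \pi_\Theta=\mathcal N(0,\Sigma),\qquad\bar\Sigma_{ij}=\sqrt{\Theta_{ii}\Theta_{jj}}\,\Sigma_{ij},$$

$$\sigma^2=\max_i\bar\Sigma_{ii},\qquad t_{\rm rel}=\|\bar\Sigma\|,\qquad\mathcal B=\|\bar\Sigma\circ\bar\Sigma\|.$$

The Schur product theorem gives

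$$0\preceq A\preceq A'\ \Longrightarrow\ A\circ A\preceq A'\circ A',\tag{2}$$

and also $1\le\sigma^4\le\mathcal B\le\sigma^2t_{\rm rel}\le p\sigma^4$.

### 2.2 Glauber Dynamics & The Data Model

Each node has a rate-one Poisson clock. When the clock of $i$ rings, $Y_i$ is replaced by

$$\sum_{j\in N(i)}\beta_{ij}Y_j+\Theta_{ii}^{-1/2}\xi,\qquad\beta_{ij}=-\Theta_{ij}/\Theta_{ii},$$

where the innovation $\xi$ is a fresh standard Gaussian. We set $\beta_{ii}=0$. The data are $(Y^{(s)})_{0\le s\le T}$, which reveal the *schedule* of update times and labels. The inverse spectral gap of the chain is $t_{\rm rel}$ [5].

Given the schedule, $Y^{(s)}$ is a linear function of $Y^{(0)}$ plus independent centered Gaussian noise. Since each update preserves $\pi_\Theta$,

$$\operatorname{Cov}(Y^{(s)}\mid\text{schedule},Y^{(0)})\preceq\Sigma.\tag{3}$$

### 2.3 The Sample Extraction Problem

A *reduction* is a randomized map from trajectories to $(\mathbb R^p)^m$. It may depend on $G,T,m$, but not on $\Theta$. Its *error* is the total variation distance between the law of its output and $\pi_\Theta^{\otimes m}$. This law averages over both the trajectory and the internal randomness. A procedure that aborts returns zero vectors.

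For a class $\mathcal M$ of models, $T_*(\mathcal M,m,\delta)$ is the infimum of the times $T$ at which one reduction has error at most $\delta$ for all $\Theta\in\mathcal M$ and all starting states.

### 2.4 Rank-One Coordinates

Let $\mathcal A=\{(i,j):j\in\operatorname{cl}(i)\}$, so that $|\mathcal A|\le p^2$. For nodes $i$ and edges $i<j$, define

$$v_{(i,i)}=e_i,\qquad v_{(i,j)}=\frac{e_i+e_j}{\sqrt2},\qquad v_{(j,i)}=\frac{e_i-e_j}{\sqrt2},$$

$$\vartheta_{(i,i)}=\Theta_{ii},\qquad\vartheta_{(i,j)}=\Theta_{ij},\qquad\vartheta_{(j,i)}=-\Theta_{ij}.$$

Then $\Theta=\sum_a\vartheta_av_av_a^\top$. A *$t$-noisy observation* of $\Theta$ is a vector $Z\sim\mathcal N(\vartheta,tI_{\mathcal A})$.

## 3 Related Work

**Learning from Dynamics.** Bresler, Gamarnik and Shah [4] studied Ising models, and [1] treated GGMs. Shen, Wu, Majid and Moitra [2] and Tirukkonda and Dasarathy [3] recover Gaussian graphs without mixing assumptions. These mixing-free algorithms estimate the graph or its weights and do not produce samples. UUR builds on the buffer update of [1, 2], the rescaling step of [2], and the use of fresh innovations to control a regression design in [3].

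**Samples from a Markov Chain.** The closest predecessor of our result is (1). Sharper mixing estimates, such as [6], improve the thinning interval but remain subject to Proposition 7 below. Stopping rules can sample exactly from an unknown finite chain [7, 8], at the cost of exploring its state space.

**Comparison of Experiments.** The best achievable worst-case error is a deficiency in the sense of Le Cam [9]. Sample amplification [10] shows that producing samples can be easier than learning. Lou, Bresler and Pananjady [11] give reductions from Gaussian observations to other location models. We use the coin factories of Nacu and Peres [12] and a Poisson rejection step in the style of [13].

**Sources of the Techniques.** Cancelling Gaussian noise in an exponent by subtracting half its variance is the penalty method [14]. Our flow is Moser's deformation [15], applied to a Duistermaat–Heckman density [16]. Related identities appear in supersymmetric representations of self-avoiding walk [17], where $\sum_j\Sigma_{ij}^2$ is known as the bubble diagram.

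The covariance symmetry (5) has a real analogue in Kac–Rice theory [18]. Real versions of our random matrices are Hessians of elastic manifolds, whose Larkin threshold is also a bubble condition [19]. That work computes exponential rates as the block size grows, whereas we need a $1+o(1)$ estimate with exponentially many blocks. Resolvent martingales appear in [20], and our concentration step follows Maurey [21].

## 4 UUR: Unread-Update Regression

### 4.1 Intuition

Fix $i$, list the updates in $\operatorname{cl}(i)$ in time order, and cut the list into consecutive triples. Call a triple with labels $(j,i,i)$ a *$j$-window for $i$*. We allow $j=i$. The value written by its middle update is erased before any neighbor reads it.

Retain the first $\ell$ windows of each type $j\in\operatorname{cl}(i)$. Let $y_i$ collect the values written by their middle updates. Let the rows of $\mathbf X_i$ be the corresponding values of $Y_{N(i)}$. In the next two lemmas, fix the starting state and a schedule with enough windows.

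**Lemma 1 (Exact regression).** *Condition on all innovations except those of the retained middle updates. Then every $\mathbf X_i$ is determined, and the $y_i$ are independent with laws $\mathcal N(\mathbf X_i\beta_i,\Theta_{ii}^{-1}I)$, where $\beta_i=(\beta_{ij})_{j\in N(i)}$.*

**Lemma 2 (Design bound).** *Suppose that $\Theta_{jj}\le2$ and $\Sigma_{jj}\le\ell$ for all $j$, and that $\ell\ge Cd\log(2d)$. Then for each $i$, we have $\mathbf X_i^\top\mathbf X_i\succeq\ell I/25$ with probability at least $1-2e^{-\ell/100}$.*

The noise level of this regression is unknown, and its coefficients are ratios of entries of $\Theta$. The next lemma removes both difficulties without approximation.

**Lemma 3 (Gaussian factory).** *Given i.i.d. draws from $\mathcal N(\mu,1/\theta)$, with unknown $|\mu|\le1$ and $\theta\in[1/2,2]$, one can produce an exact draw from $\mathcal N(\theta/4,1)$, and likewise from $\mathcal N(\theta\mu/4,1)$. The probability of using more than $k$ inputs is at most $Ce^{-ck}$.*

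### 4.2 The UUR Algorithm

Set $\ell=\lfloor T/(64d^2)\rfloor$, $\ell'=\lfloor\ell/2\rfloor$, $\ell''=\lfloor c_0\ell\rfloor$ and $t=256/\ell''$, where $c_0$ is a small universal constant. Abort if any step is impossible.

1. In each half of the trajectory, retain $\ell$ windows of each type for each node.
2. In the first half, take the difference of the last two values in each $i$-window for $i$. Let $2/\hat\theta_i$ be the mean square of these differences. Multiply coordinate $i$ of the second half by $\hat\theta_i^{1/2}$.
3. Form $\mathbf X_i,y_i$ from the rescaled second half. Find an orthogonal $O_i$ such that $O_i\mathbf X_i$ contains $\ell'$ copies of the row $e_j^\top/4$ for each $j\in N(i)$, and $\ell'$ zero rows, which we assign to $j=i$. The corresponding entries of $O_iy_i$ form *batch $(i,j)$*.
4. Apply Lemma 3 to each batch $\ell''$ times and average the outputs. For $j=i$, use the first factory, multiply by $4$, and add independent $\mathcal N(0,240/\ell'')$ noise. For $j\ne i$, use the second factory and multiply by $16\operatorname{sign}(i-j)$. Return the results as $Z_{(i,j)}$.

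### 4.3 Performance Guarantee

The rescaled trajectory is Glauber dynamics for $\tilde\Theta_{ij}=\Theta_{ij}/(\hat\theta_i\hat\theta_j)^{1/2}$.

**Theorem 1.** *Let $\Theta$ be supported on $G$, let the start be arbitrary, and suppose $T\ge Cd^3\mathcal B\log(p/\delta)$. With probability at least $1-\delta$, the first half yields scales for which all $\tilde\Theta_{ii}\in[1/2,2]$. Given such a first half, the law of $Z$ is within total variation $\delta$ of a $t$-noisy observation of $\tilde\Theta$, where $t=O(d^2/T)$.*

*Proof Strategy.* Lemmas 1 and 2 make the batches independent Gaussian samples, and Lemma 3 transforms them exactly. The only error is the probability of aborting. Theorems are proved in Appendix A and lemmas in Appendix B.

## 5 NCF: Noise-Cancelling Flow

### 5.1 Intuition

The squared modulus of a complex Gaussian with precision $\theta$ is exponential with rate $\theta$. Suppose we observe only $M\sim\mathcal N(\theta,2t)$. Draw a standard exponential variable $\mathcal E$, and let $S>0$ solve $MS+tS^2=\mathcal E$. Then

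$$\mathbb P(S>s)=\mathbb E\min\{1,e^{-Ms-ts^2}\},\qquad\text{while}\qquad\mathbb Ee^{-Ms-ts^2}=e^{-\theta s}.$$

The two expressions differ only through the event $M<0$, so the error is exponentially small in $\theta^2/t$.

In higher dimensions, the change of variables also produces a Jacobian determinant, whose expectation must be correct too. Adding suitable matrix noise achieves this.

### 5.2 The NCF Algorithm

Let $n=\lceil m/2\rceil$. For $x\in\mathbb C^p\otimes\mathbb C^n$, put $P_a=v_a^\top\otimes I_n$ and $x_a=P_ax\in\mathbb C^n$. Define

$$\|x\|_4^4=\sum_a|x_a|^4,\qquad\mathcal C(x)=\sum_aP_a^*\big(|x_a|^2I_n+x_ax_a^*\big)P_a.$$

A *GUE matrix* is an $n\times n$ Hermitian matrix with density proportional to $e^{-\|\Gamma\|_F^2/2}$. On input $(Z,t,m)$, NCF proceeds as follows.

1. Draw independent GUE matrices $\Gamma_a$, and set $M=\sum_aP_a^*(Z_aI_n+\sqrt t\,\Gamma_a)P_a$.
2. For $u\in[0,1]$, let $M_u=(1-u)I+uM$ and $L_u(x)=M_u+u^2t\,\mathcal C(x)$.
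3. Draw $x(0)$ with density $\pi^{-np}e^{-|x|^2}$, and solve
$$\frac{dx}{du}=-\frac12L_u(x)^{-1}\big(M-I+ut\,\mathcal C(x)\big)x\tag{4}$$
in the open set $\{(u,x):L_u(x)\succ0\}$. Call the flow *alive at $u$* if this solution exists on $[0,u]$. Abort unless it is alive at $1$.
4. View $x(1)$ as a $p\times n$ matrix. Return $m$ of the $2n$ columns of $\sqrt2\operatorname{Re}x(1)$ and $\sqrt2\operatorname{Im}x(1)$.

When $t=0$, the flow is the usual map $x\mapsto(\Theta^{-1/2}\otimes I)x$.

### 5.3 Performance Guarantees

**Theorem 2 (Sampling from a noisy precision matrix).** *Let $\Theta$ be supported on $G$ with all $\Theta_{ii}\le2$, and let $B\ge\max\{1,\|\Sigma\circ\Sigma\|\}$. If*

$$1/t\ge CdB\big(m+\log(pB/\delta)\big),$$

*then NCF maps a $t$-noisy observation of $\Theta$ to an output whose law is within total variation $\delta$ of $\pi_\Theta^{\otimes m}$.*

Our reduction runs UUR, then runs NCF, and finally undoes the rescaling.

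**Theorem 3 (Main theorem).** *For every $\Theta$ supported on $G$ and every starting state, this reduction has error at most $\delta$ provided*

$$T\ge Cd^3\,\mathcal B\,\big(m+\log(p\mathcal B/\delta)\big).$$

The reduction does not need to know $\mathcal B$ or $\delta$.

**Remark 1 (Unknown graph).** Suppose the graph is unknown, has degree at most $d$, and satisfies $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on its edges. By [2, Theorem 1.3], a polynomial-time algorithm recovers it with probability $1-\delta$, from any start, in observation time $O(d^3\kappa^{-5}\log(p/\delta))$. By the Markov property, Theorem 3 then holds with this time added once.

**Remark 2 (Computation).** UUR consists of linear algebra and calls to two fixed coin factories. For NCF, let $K=(p/t)^2$. On the high-probability event of Appendix A.2, the vector field in (4) is analytic in $(u,\operatorname{Re}x,\operatorname{Im}x)$ and bounded by $K^{O(1)}$ on a complex neighborhood of the solution of radius $K^{-O(1)}$. Taylor's method, with steps $K^{-O(1)}$ and order $K^{O(1)}+\log(1/\eta)$, therefore reaches Euclidean accuracy $\eta$ in $\operatorname{poly}(p,1/t,\log(1/\eta))$ arithmetic operations. The total variation guarantees refer to the exact solution.

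*Proof Strategy.* Write $Z_a=\vartheta_a+\sqrt t\,g_a$ with independent standard Gaussians $g_a$. Then $M=\Theta\otimes I+\sqrt t\,V$, where

$$V=\sum_aP_a^*W_aP_a,\qquad W_a=g_aI_n+\Gamma_a.$$

Since $\mathbb E[(W_a)_{ij}(W_a)_{kl}]=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj}$, the added noise creates the symmetry

$$\mathbb E[V_{ij}V_{kl}]=\mathbb E[V_{il}V_{kj}].\tag{5}$$

Put $\Theta_u=(1-u)I+u\Theta$ and $\mu_u(x)=x^*M_ux+u^2t\|x\|_4^4$. Let $Q_u$ be the complex Gaussian law with density

$$q_u(x)=\pi^{-np}(\det\Theta_u)^ne^{-x^*(\Theta_u\otimes I)x}.$$

Step 4 of NCF maps $Q_1$ to $\pi_\Theta^{\otimes m}$. Finally, define a measure on positive definite matrices by

$$\nu_{\Theta,t}(\mathcal S)=\frac{\mathbb E[\det_+(A)\mathbf 1\{A\in\mathcal S\}]}{(\det\Theta)^n},\qquad A=\Theta\otimes I+\sqrt t\,V.$$

The proof rests on three lemmas.

**Lemma 4 (Transport).** *Given $M$, the law of $x(u)$, restricted to the event of being alive at $u$, has density at most $\pi^{-np}e^{-\mu_u(x)}\det_+L_u(x)$.*

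**Lemma 5 (Cancellation).** *For measurable sets $\mathcal R,\mathcal S$,*

$$\mathbb P\big(\text{alive at }u,\ x(u)\in\mathcal R,\ L_u(x(u))\in\mathcal S\big)\le Q_u(\mathcal R)\,\nu_{\Theta_u,u^2t}(\mathcal S).$$

**Lemma 6 (Positivity).** *Suppose the matrix $((v_a^\top\Sigma v_c)^2)_{a,c\in\mathcal A}$ has norm at most $b$, and $1/(bt)\ge C(n+\log p)$. Let $\epsilon=e^{-1/(128bt)}$. Then $\nu_{\Theta,t}$ has total mass at most $1+8\epsilon$, and*

$$\nu_{\Theta,t}\big(\lambda_{\min}<1/(4\sqrt{bp})\big)\le8\epsilon.$$

Lemmas 5 and 6 keep the flow away from singular matrices at every point of a fine time grid, so it survives. At $u=1$, they bound its law by $(1+8\epsilon)Q_1$.

## 6 Observation Time Lower Bounds

**Model Class.** Given a reference model $\Theta^\circ$ supported on $G$, let $\mathcal M(\Theta^\circ)$ consist of all $\Theta$ supported on $G$ with $\Theta\succeq\Theta^\circ/2$ and $\Theta_{ii}\le2\Theta^\circ_{ii}$ for all $i$.

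**Theorem 4 (The price of a sample).** *Let $\mathcal B$ and $\sigma$ be the parameters of $\Theta^\circ$. For every $m\ge100$,*

$$\frac{m\mathcal B}{200\sigma^2}\ \le\ T_*\big(\mathcal M(\Theta^\circ),m,\tfrac15\big)\ \le\ Cd^3\mathcal B\big(m+\log(p\mathcal B)\big).$$

*The lower bound holds even if the start is known to be zero, or known to be stationary.*

Thus $T_*\asymp m\mathcal B$ whenever $d$ and $\sigma$ are bounded and $m\ge\max\{100,\log p\}$. The source of $\mathcal B$ is that $\frac12\Sigma\circ\Sigma$ is the Fisher information of one sample about the diagonal of $\Theta$.

**Proposition 7 (Limits of thinning).** *Start the chain at zero. Consider any rule that outputs $m$ visited states, even one that knows $\Theta$ and inspects the entire trajectory. If its error is at most $1/4$, then*

$$T\ge\max\{t_{\rm rel}/25,\ m\log(p+1)-1\}.$$

## 7 Example: Lattice Free Fields

Fix $D\ge3$. Let $G$ be the box $\{1,\dots,L\}^D$, with adjacency matrix $A_G$ and $p=L^D$, and let $\Theta^\circ=I-A_G/(2D)$. The class $\mathcal M(\Theta^\circ)$ contains all Dirichlet free fields whose conductances are within a factor of two of the uniform ones.

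The covariance $\Sigma^\circ$ is the Green function of simple random walk killed outside the box. Hence $0\le\Sigma^\circ_{ij}\le C_D(1+|i-j|)^{2-D}$ [22, Theorem 4.3.1], and $\sigma$ is bounded. The eigenvalues of $\Theta^\circ$ are of order $|k|^2/L^2$ for $k\in\{1,\dots,L\}^D$. Testing against the constant vector and bounding row sums gives

$$p^{-1}\operatorname{tr}\big((\Sigma^\circ)^2\big)\le\mathcal B\le\max_i\sum_j(\Sigma^\circ_{ij})^2.$$

Both sides have the same order. For $m\ge\log p$ and large $p$, we obtain the following rates.

| Dimension | Optimal observation time | Lower bound for selecting visited states |
|---|---|---|
| $D=3$ | $m\,p^{1/3}$ | $p^{2/3}$ |
| $D=4$ | $m\log p$ | $p^{1/2}$ |
| $D\ge5$ | $m$ | $p^{2/D}$ |

For $D\ge5$, a trajectory of length $O(\log p)$ therefore yields $\log p$ independent samples, long before the chain itself reaches equilibrium.

## 8 Discussion

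For bounded degree and variances, the cost of an independent sample is $\mathcal B$ up to constants, and the chain need not mix for samples to be extracted.

The result has three limitations. First, we have not optimized the factor $d^3$, and (1) remains better for rapidly mixing models of large degree. Second, the graph must be known or learned first, so the reduction serves downstream inference and does not accelerate graph selection. Third, our bounds need not match when $\sigma$ is large or $m\ll\log p$. It would be interesting to determine whether comparable rates are possible when the edges are too weak to be detected.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

The hypothesis gives $\ell\ge C'd\mathcal B\log(p/\delta)$, with $C'$ as large as we wish. It therefore suffices to exclude $O(p^2)$ events, each of probability at most $Ce^{-c\ell}$.

*Windows.* Let $k=|\operatorname{cl}(i)|\le2d$. Each half contains a Poisson number of updates in $\operatorname{cl}(i)$, with mean $kT/2$. It thus contains at least $kT/8$ triples, except with probability $e^{-cT}$. Each triple is a $j$-window independently with probability $k^{-3}$. Since $T/(8k^2)\ge2\ell$, Chernoff's bound supplies $\ell$ windows.

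*Scales.* Given the schedule, the differences in Step 2 are differences of disjoint pairs of noise terms. They are i.i.d. $\mathcal N(0,2/\Theta_{ii})$. Chi-square concentration gives $\tilde\Theta_{ii}\in[1/2,2]$, except with probability $2e^{-c\ell}$.

Condition on such a first half. The rescaled model satisfies

$$\tilde\Sigma_{jj}\le2\sqrt{\mathcal B}\le\ell,\qquad|\tilde\beta_{ij}|\le(\tilde\Theta_{jj}/\tilde\Theta_{ii})^{1/2}\le2.$$

*Rotation.* By Lemma 2, we may assume $\mathbf X_i^\top\mathbf X_i\succeq\ell'I/16$. Stack the $k\ell'$ rows required in Step 3 and the $k-1$ rows of $(\mathbf X_i^\top\mathbf X_i-\ell'I/16)^{1/2}$. Pad with zero rows to reach $k\ell$ rows. This matrix has the same size and Gram matrix as $\mathbf X_i$, so $O_i$ exists.

Each $O_i$ is determined under the conditioning of Lemma 1. The batches are therefore independent, and batch $(i,j)$ consists of $\ell'$ i.i.d. draws from $\mathcal N(\tilde\beta_{ij}/4,1/\tilde\Theta_{ii})$.

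*Factories.* Extend each batch to an infinite i.i.d. sequence. The factories then return independent $\mathcal N(\tilde\Theta_{ii}/4,1)$ or $\mathcal N(-\tilde\Theta_{ij}/16,1)$ variables. Step 4 turns these into an exact $t$-noisy observation. For small $c_0$, Lemma 3 and Chernoff's bound show that $\ell''$ calls use more than $\ell'$ inputs with probability at most $e^{-c\ell}$. Otherwise the actual and ideal outputs agree. ∎

### A.2 Proof of Theorem 2

*Step 1: Lemma 6 applies along the whole path.* Operator convexity of the inverse gives $\Sigma_u:=\Theta_u^{-1}\preceq(1-u)I+u\Sigma$. Since $\Sigma_{ii}\le\sqrt B$, (2) gives

$$\|\Sigma_u\circ\Sigma_u\|\le(1-u+u\sqrt B)^2\le B.$$

For $h\in\mathbb R_{\ge0}^{\mathcal A}$, let $\Delta_i$ be the sum of $h_a$ over the pairs $a$ containing $i$. Then $0\preceq\sum_ah_av_av_a^\top\preceq\operatorname{diag}\Delta$ and $|\Delta|^2\le2(2d+1)|h|^2$. Consequently,

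$$\sum_{a,c}h_ah_c(v_a^\top\Sigma_uv_c)^2=\Big\|\sum_ah_a\Sigma_u^{1/2}v_av_a^\top\Sigma_u^{1/2}\Big\|_F^2\le\Delta^\top(\Sigma_u\circ\Sigma_u)\Delta\le6dB|h|^2.$$

By Perron–Frobenius, nonnegative $h$ suffice to compute the norm. Lemma 6 thus applies to every $(\Theta_u,u^2t)$ with $b=6dB$, and its bounds hold with the common value $\epsilon=e^{-1/(128bt)}$. The case $u=0$ is trivial.

*Step 2: Bounds at a fixed time.* Let $K=(p/t)^2$. We have $\|M\|\le2p+\sqrt t\sum_a\|W_a\|$ and $\|W_a\|\le|g_a|+\|\Gamma_a\|_F$. Since $1/t\ge Cn$, Gaussian concentration gives $\mathbb P(\|W_a\|>1/t)\le e^{-1/t}$. Hence

$$\mathbb P(\|M\|>K)\le p^2e^{-1/t}.$$

Under $Q_u$, each coordinate has variance at most $\sqrt B\le1/t$. Its modulus therefore exceeds $1/t$ with probability at most $e^{-1/t}$, which gives $Q_u(|x|>K)\le npe^{-1/t}$.

Call a time $u$ at which the flow is alive *good* if $|x(u)|\le K$ and $L_u(x(u))\succeq2I/K$. Since $2/K\le1/(4\sqrt{bp})$, Lemmas 5 and 6 give

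$$\mathbb P(\text{alive at }u\text{ but }u\text{ is not good})\le8\epsilon+2npe^{-1/t}.\tag{6}$$

*Step 3: Survival.* Suppose $\|M\|\le K$. As long as $|x|\le2K$ and $L_u(x)\succeq I/K$, the bound $|\mathcal A|\le K$ gives

$$\|\mathcal C(x)\|\le8K^3,\qquad\Big|\frac{dx}{du}\Big|\le10K^5,\qquad\Big\|\frac d{du}L_u(x(u))\Big\|\le100K^7.$$

From a good time, the solution therefore continues for at least $1/J$, where $J=\lceil200K^8\rceil$. Apply (6) at $u=0,1/J,\dots,(J-1)/J$. Since $e^{-1/t}\le\epsilon$,

$$\mathbb P(\text{abort})\le C(p/t)^{18}\epsilon.$$

*Step 4: The output.* Lemmas 5 and 6 at $u=1$ give $\mathbb P(\text{alive},x(1)\in\mathcal R)\le(1+8\epsilon)Q_1(\mathcal R)$ for every $\mathcal R$. With $\Lambda=1/(bt)$, the error is thus at most

$$8\epsilon+\mathbb P(\text{abort})\le C(pb\Lambda)^{18}e^{-\Lambda/128}.$$

The hypothesis makes $\Lambda$ at least a large multiple of $\log(pb/\delta)$, so this is at most $\delta$. ∎

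### A.3 Proof of Theorem 3

Apply Theorem 1 with $\delta/3$ and condition on a successful first half. Then $|\tilde\Sigma_{ij}|\le2|\bar\Sigma_{ij}|$, so $\|\tilde\Sigma\circ\tilde\Sigma\|\le4\mathcal B$. Since $t=O(d^2/T)$, Theorem 2 applies to $\tilde\Theta$ with $B=4\mathcal B$ and error $\delta/3$. Dividing coordinate $i$ by $\hat\theta_i^{1/2}$ maps $\pi_{\tilde\Theta}$ to $\pi_\Theta$. The three errors sum to $\delta$. ∎

### A.4 Proof of Theorem 4

*Upper bound.* On $\mathcal M(\Theta^\circ)$ we have $\Sigma\preceq2\Sigma^\circ$. By (2) and the bound on the diagonal, $\mathcal B(\Theta)\le16\mathcal B(\Theta^\circ)$. Now apply Theorem 3.

*Lower bound.* Write $\Theta=\Theta^\circ$ and rescale it to have unit diagonal. Let $w\ge0$ be a unit top eigenvector of $\Sigma\circ\Sigma$. Put

$$\Delta=\frac{10w}{\sqrt{m\mathcal B}},\qquad\Theta'=\Theta+\operatorname{diag}\Delta\in\mathcal M(\Theta^\circ).$$

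The eigenvalues $\lambda_k\ge0$ of $\Sigma^{1/2}(\operatorname{diag}\Delta)\Sigma^{1/2}$ satisfy $\sum_k\lambda_k^2=100/m\le1$. The Hellinger affinity of $\pi_\Theta^{\otimes m}$ and $\pi_{\Theta'}^{\otimes m}$ is

$$\prod_k\Big(1-\frac{\lambda_k^2}{(2+\lambda_k)^2}\Big)^{m/4}\le e^{-100/36}.$$

Their total variation distance therefore exceeds $0.93$.

An update of $i$ has law $\mathcal N(\mu,1)$ under $\Theta$, where $\mu=\beta_i^\top Y_{N(i)}$. Under $\Theta'$ it has law $\mathcal N(\mu/(1+\Delta_i),1/(1+\Delta_i))$. The KL divergence of the first law from the second is at most $\Delta_i^2(1/4+\mu^2/2)$. For either start, $\mathbb E\mu^2\le\Sigma_{ii}-1$, by (3) or by stationarity.

By the chain rule, the updates contribute at most $T\sigma^2|\Delta|^2/2$ to the divergence between the trajectories. This is at most $1/4$ when $T\le m\mathcal B/(200\sigma^2)$. A stationary initial state adds at most $\sum_k\lambda_k^2/4\le1/4$. By Pinsker's inequality, the trajectories are within total variation $1/2$. A reduction with error $1/5$ at both models would then give $0.93<1/2+2/5$, a contradiction. ∎

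### A.5 Proof of Proposition 7

Rescale to unit diagonal. Let $w$ be a unit top eigenvector of $\Sigma$, with eigenvalue $\lambda=t_{\rm rel}$. Then $e^{s/\lambda}w^\top Y^{(s)}$ is a martingale. A jump at $i$ has size $-(\Theta Y)_i+\xi$, whose second moment is at most $2$ by (3). Doob's inequality gives

$$\mathbb P\Big(\sup_{s\le T}|w^\top Y^{(s)}|\ge\sqrt\lambda/2\Big)\le4(e^{2T/\lambda}-1).$$

Under $\pi_\Theta$, the event $|w^\top Y|\ge\sqrt\lambda/2$ has probability above $0.61$. The left side must therefore exceed $1/3$, which forces $T\ge\lambda/25$.

Independent samples almost surely differ from one another, and from zero, in every coordinate. With probability at least $3/4$, the trajectory must thus complete $m$ successive rounds in each of which every node updates. The shortest such rounds have i.i.d. lengths, distributed as the maximum $S$ of $p$ standard exponentials. Since $\mathbb Ee^{-S}=1/(p+1)$, Markov's inequality gives $3/4\le e^T(p+1)^{-m}$. ∎

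## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Only updates in $N(i)$ read coordinate $i$. None occurs between the middle and last updates of a window for $i$, so no update ever reads a retained middle value. By induction over time, every value that is read is determined by the conditioning. The retained innovations remain independent standard Gaussians, and each enters exactly one response. ∎

### B.2 Proof of Lemma 2

Write $\mathbf X=\mathbf X_i$ and fix a unit vector $w\in\mathbb R^{N(i)}$. Consider a row $x$ from a $j$-window with $j\ne i$. Given the past before the first update of that window, $w^\top x$ is Gaussian with variance at least $w_j^2/2$. Hence $|w^\top x|\ge|w_j|/3$ with conditional probability at least $0.6$.

By binomial domination and Hoeffding's inequality, at least $\ell/2$ of the $j$-windows satisfy this bound, except with probability $e^{-\ell/50}$. Summing over $j$ gives

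$$\mathbb P(|\mathbf Xw|^2<\ell/18)\le de^{-\ell/50}.\tag{7}$$

To make this uniform in $w$ for an arbitrary start, write $\mathbf X=\mathbf X^0+\mathbf X^1$ with $\mathbf X^0=\mathbb E\mathbf X$. By (3), the entries of $\mathbf X^1$ are centered Gaussians of variance at most $\ell$. Except with probability $e^{-\ell/100}$, they are all at most $\ell$ in absolute value, and then $\|\mathbf X^1\|\le\ell^3$.

Unit vectors with $|\mathbf X^0w|>2\ell^3$ now satisfy $|\mathbf Xw|\ge\ell^3$. The other unit vectors lie in a ball of radius $3\ell^3$ for the deterministic norm $|\mathbf X^0w|+\ell^3|w|$, which dominates $|\mathbf Xw|$. In this norm they have a $1$-net of at most $(7\ell^3)^d$ unit vectors.

Apply (7) on the net. The failure probability is at most $d(7\ell^3)^de^{-\ell/50}\le e^{-\ell/100}$. Otherwise every unit $w$ satisfies $|\mathbf Xw|\ge\sqrt{\ell/18}-1\ge\sqrt\ell/5$. ∎

### B.3 Proof of Lemma 3

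We use the following result [12, Theorem 2 and Proposition 21]. Let $I\subset(0,1)$ be a closed interval and $f:I\to(0,1)$ real analytic. Then a coin of bias $f(q)$ can be simulated exactly from a coin of unknown bias $q\in I$, and the number of tosses has an exponential tail uniformly on $I$.

Let $\Phi$ be the standard normal distribution function. For independent inputs $X,X'$,

$$\mathbb P(X>0)=\Phi(\mu\sqrt\theta),\qquad\mathbb P(|X-X'|\le\sqrt2)=2\Phi(\sqrt\theta)-1.$$

Apply the result to these two coins, with $f(q)=\frac12+\frac14\Phi^{-1}(q)$ and $f(q)=\frac12+\frac14\Phi^{-1}(\frac{1+q}2)$ respectively. This produces random signs with means $\mu\sqrt\theta/2$ and $\sqrt\theta/2$. Products of independent signs then have mean $\theta\mu/4$ or $\theta/4$.

It remains to turn signs of mean $h$ into a draw from $\mathcal N(h,1)$. Propose $x$ with density proportional to $e^{-x^2/2+|x|}$. Draw a $\operatorname{Poisson}(2|x|)$ number of signs, and accept if they all equal $\operatorname{sign}x$. Acceptance has conditional probability $e^{-|x|+hx}$, so the accepted value is exactly $\mathcal N(h,1)$. Each trial succeeds with probability at least $1/(2\sqrt e)$.

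All counts involved have uniform exponential tails. This property is preserved by the random sums that arise [12, Proposition 12]. ∎

### B.4 Proof of Lemma 4

Write $\partial_k$ for the Wirtinger derivative in the $k$th complex coordinate, and a dot for $\partial/\partial u$ at fixed $x$. Set

$$F=M_ux+u^2t\sum_a|x_a|^2P_a^*x_a.$$

Then $L_{jk}=\partial_kF_j$ and $\mu=x^*F$. It follows that $\partial_k\mu=(x^*L)_k$ and $\dot\mu=x^*\dot F$. The vector field in (4) is $z=-\frac12L^{-1}\dot F$.

Because $\partial_kL_{il}=\partial_lL_{ik}$, exchanging $k$ and $l$ gives

$$\sum_k\partial_k\big(\det L\,L^{-1}_{kj}\big)=\det L\sum_{i,k,l}\partial_kL_{il}\,\big(L^{-1}_{li}L^{-1}_{kj}-L^{-1}_{ki}L^{-1}_{lj}\big)=0.$$

For $f=e^{-\mu}\det L$, we therefore have

$$\sum_k\partial_k(fz_k)=-\tfrac12\det L\sum_{j,k}L^{-1}_{kj}\,\partial_k(e^{-\mu}\dot F_j)=-\tfrac12f\big(\operatorname{tr}(L^{-1}\dot L)-x^*\dot F\big)=-\tfrac12\dot f.$$

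The real divergence of $fz$ is twice the real part of the left side. Since $f$ is real, $\dot f+\operatorname{div}(fz)=0$ wherever $L\succ0$.

The time-$u$ flow is a diffeomorphism from the open set of surviving initial points onto its image. By Liouville's formula, it carries the density $\pi^{-np}f_0=\pi^{-np}e^{-|x|^2}$ on that set to $\pi^{-np}f_u$ on the image. The image lies in $\{L_u\succ0\}$, which proves the claim. ∎

### B.5 Proof of Lemma 5

Fix $x$ and let $\zeta=u\sqrt t\,x^*Vx$. The covariance of $W_a$ gives

$$\mathbb E[\zeta V]=u\sqrt t\,\mathcal C(x),\qquad\operatorname{Var}\zeta=2u^2t\|x\|_4^4.$$

Consequently,

$$e^{-\mu_u(x)}=e^{-x^*(\Theta_u\otimes I)x}\,e^{-\zeta-\frac12\operatorname{Var}\zeta},\qquad L_u(x)=\Theta_u\otimes I+u\sqrt t\,\big(V+\mathbb E[\zeta V]\big).$$

Weighting by $e^{-\zeta-\frac12\operatorname{Var}\zeta}$ shifts the Gaussian matrix $V$ by $-\mathbb E[\zeta V]$. Therefore

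$$\mathbb E\big[\pi^{-np}e^{-\mu_u(x)}{\det}_+L_u(x)\,\mathbf 1\{L_u(x)\in\mathcal S\}\big]=q_u(x)\,\nu_{\Theta_u,u^2t}(\mathcal S).$$

Integrate over $x\in\mathcal R$ and apply Lemma 4. ∎

### B.6 Proof of Lemma 6

Let $W_a(s)$ be independent matrix Brownian motions with $W_a(1)$ distributed as $W_a$. Put

$$V_s=\sum_aP_a^*W_a(s)P_a,\qquad A_s=\Theta\otimes I+V_s,\qquad H_s=A_s^{-1}.$$

Let $\tau$ be the first time at which $A_s$ is singular. On paths over $[0,t]$, define $d\nu=(\det_+A_t/\det A_0)\,d\mathbb P$, and let $\rho$ be its total mass. The image of $\nu$ under $A_t$ is $\nu_{\Theta,t}$.

*Step 1: Two martingales.* By (5), every fixed matrix $H$ satisfies

$$\mathbb E[V\operatorname{tr}(HV)]=\mathbb E[VHV].\tag{8}$$

At an invertible $A$ with inverse $H$, the Itô drift of the determinant is

$$\tfrac12\det A\;\mathbb E\big[(\operatorname{tr}HV)^2-\operatorname{tr}(HVHV)\big]=0.$$

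The drift is a polynomial in $A$, so it vanishes everywhere. As a driftless polynomial of Brownian motion, $\det A_s$ is a martingale. Optional stopping gives $\nu(\tau>t)=1$.

Let $\mathbb Q$ be the restriction of $\nu$ to $\{\tau>t\}$. It is a probability measure with density process $\det A_{s\wedge\tau}/\det A_0$. By Girsanov's theorem,

$$dV_s-\mathbb E_V[V\operatorname{tr}(H_sV)]\,ds=d\tilde V_s=\sum_aP_a^*\,d\tilde W_a(s)\,P_a,$$

where the $\tilde W_a$ have under $\mathbb Q$ the law of the original Brownian motions. Itô's formula and (8) now give

$$dH_s=-H_s\big(dV_s-\mathbb E_V[VH_sV]\,ds\big)H_s=-H_s\,d\tilde V_s\,H_s.\tag{9}$$

*Step 2: The squared resolvent stays bounded under $\mathbb Q$.* Apply Perron–Frobenius to each irreducible block of $((v_a^\top\Sigma v_c)^2)$. This gives weights $w_a>0$ with $\sum_c(v_a^\top\Sigma v_c)^2w_c\le bw_a$. Suppressing time, define

$$\Omega=\sum_cw_cP_c^*P_c,\qquad H_{ac}=P_aHP_c^*,\qquad R_a=P_aH\Omega HP_a^*=\sum_cw_cH_{ac}H_{ca}.$$

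Initially $\|R_a\|\le bw_a$. Let $\tau'$ be the first time at which $\|R_a\|=4bw_a$ for some $a$.

Fix $a$ and a unit vector $\xi\in\mathbb C^n$. Let $\psi=HP_a^*\xi$ and

$$U=\xi^*R_a\xi=\psi^*\Omega\psi=\sum_cw_c|\psi_c|^2>0.$$

Put $\eta_c=P_cH\Omega\psi$, so that $|\eta_c|^2\le\|R_c\|U$. Using (9) and $\mathbb E[W_cRW_c]=R+(\operatorname{tr}R)I$, we obtain

$$dU=-2\operatorname{Re}\sum_c\eta_c^*\,d\tilde W_c\,\psi_c+\sum_c\big(\psi_c^*R_c\psi_c+|\psi_c|^2\operatorname{tr}R_c\big)\,ds.$$

Before $\tau'$, the drift is at most $4(n+1)bU$. Since $\mathbb E|\eta^*W_c\psi|^2\le2|\eta|^2|\psi|^2$, the quadratic variation grows at rate at most

$$8\sum_c|\eta_c|^2|\psi_c|^2\le32bU^2.$$

For $s\le t\wedge\tau'$, it follows that $\log(U_s/U_0)\le4(n+1)bt+N_s$, where $N$ is a continuous martingale with quadratic variation at most $32bt$. By hypothesis $4(n+1)bt\le1/3$. Hence $U$ can double only if $N$ reaches $1/3$, which has probability at most $e^{-1/(576bt)}$.

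Take a $1/4$-net of the unit sphere of $\mathbb C^n$ with at most $81^n$ points. On this net, $\|R_a\|\le2\max_\xi\xi^*R_a\xi$. If $\tau'\le t$, one of the corresponding processes $U$ has therefore doubled. Thus

$$\mathbb Q(\tau'\le t)\le p^2\,81^ne^{-1/(576bt)}\le\tfrac12.\tag{10}$$

*Step 3: Depth in the positive cone.* For Hermitian $A$, define

$$\mathsf d(A)=\min_{\psi\ne0}\frac{\psi^*A\psi}{\|\psi\|_4^2}.$$

We claim that if $A\succ0$ and $\|R_a\|\le4bw_a$ for all $a$, then $\mathsf d(A)\ge r_0:=1/(2\sqrt b)$.

Given $\psi$, write $\psi_a=|\psi_a|\xi_a$ with unit vectors $\xi_a$. The symmetric nonnegative matrix $k_{ac}=|\xi_a^*H_{ac}\xi_c|^2$ satisfies

$$\sum_ck_{ac}w_c\le\xi_a^*R_a\xi_a\le4bw_a.$$

By Schur's test, $\|k\|\le4b$. For $S=\sum_aP_a^*\psi_a\psi_a^*P_a$, this gives

$$\|H^{1/2}SH^{1/2}\|_F^2=\sum_{a,c}k_{ac}|\psi_a|^2|\psi_c|^2\le4b\|\psi\|_4^4.$$

Hence

$$\|\psi\|_4^4=\psi^*S\psi\le\|H^{1/2}SH^{1/2}\|\;\psi^*A\psi\le2\sqrt b\,\|\psi\|_4^2\;\psi^*A\psi,$$

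which proves the claim.

Let $F=\min_{s\le t}\mathsf d(A_s)$. Step 1, the claim and (10) show that

$$\nu(F>0)=1,\qquad\nu(F\ge r_0)\ge\tfrac12.\tag{11}$$

*Step 4: Paths that approach or leave the boundary have little mass.* Let $F_k=\min_{0\le j\le k}\mathsf d(A_{jt/k})$. View it as a function of the normalized scalar and GUE increments, which form a standard Gaussian vector. Cauchy–Schwarz gives, for Hermitian $h_a$,

$$\Big|\mathsf d\Big(A+\sum_aP_a^*h_aP_a\Big)-\mathsf d(A)\Big|\le\Big(\sum_a\|h_a\|^2\Big)^{1/2}.$$

Also $\|gI+\Gamma\|^2\le2(g^2+\|\Gamma\|_F^2)$. Hence $F_k$ is $\sqrt{2t}$-Lipschitz. The sets $\{F_k\ge r_0\}$ and $\{F_k<r_0/2\}$ are therefore at squared distance at least $r_0^2/(8t)=1/(32bt)$.

Under $\nu$, the density $\varphi$ of the increments is a standard Gaussian density times a log-concave function. It thus satisfies

$$\varphi\Big(\frac{y+y'}2\Big)\ge e^{|y-y'|^2/8}\sqrt{\varphi(y)\varphi(y')}.$$

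The Prékopa–Leindler inequality, applied to the restrictions of $\varphi$ to the two sets, yields

$$\nu(F_k\ge r_0)\,\nu(F_k<r_0/2)\le\rho^2e^{-1/(128bt)}=\rho^2\epsilon.$$

Along powers of two, $F_k\downarrow F$. Together with (11), this gives

$$\nu(F<r_0/2)\le2\rho^2\epsilon,\qquad\rho\le1+2\rho^2\epsilon.\tag{12}$$

The same inequalities hold, with the same $\epsilon$, at every horizon $t'\le t$. Since $\epsilon<1/8$, they exclude $\rho(t')=2$. The function $\rho(t')$ is continuous by dominated convergence, and $\rho(0)=1$. Hence $\rho<2$, and (12) gives $\rho\le1+8\epsilon$ and $\nu(F<r_0/2)\le8\epsilon$.

Finally, the vectors $v_a$ include $e_1,\dots,e_p$, so $\|\psi\|_4^2\ge|\psi|^2/\sqrt p$. Thus $F\ge r_0/2$ implies $\lambda_{\min}(A_t)\ge1/(4\sqrt{bp})$. ∎
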